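\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=32mm]{geometry}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\fa}{{\mathfrak a}}
\newcommand{\loc}{{\mathrm{loc}}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Final costs and memory of the inputs]{Final costs in the LQ control of parabolic-like evolutions with memory of the inputs: counterexamples and sharp thresholds}
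\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Acquistapace and Bucci solved the linear quadratic problem, without final cost, for parabolic-like systems whose inputs also act through an $L^2$ memory kernel commuting with the semigroup. In the absence of memory, a final cost leaves the optimal control continuous, and the gain locally bounded, before the final time. We show that with memory both properties can fail on every time interval. This occurs for a one-dimensional heat equation with Dirichlet inputs, a generic $L^2$ kernel and a penalty on the final energy.

For kernels $\kappa(t)S$ we characterize the operators $S$ for which both properties persist for all $\kappa\in L^2$ and all closable final costs. For negative diagonal generators the criterion is an $H^\infty$ interpolation condition on the half-plane. For the final energy and a negative self-adjoint generator, continuity persists for all commuting kernels if $\|e^{At}B\|=O(t^{-\gamma})$ with $\gamma<3/4$, and can fail at $\gamma=3/4$. For every closable final cost the feedback synthesis holds at almost every time, and we find the best integrability exponents of the optimal control ($\gamma>1/2$) and state ($\gamma>3/4$). The exponent $2/(4\gamma-3)$ obtained by Acquistapace and Bucci for the memory gain is also shown to be optimal.
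\end{abstract}

\maketitle

\section{Introduction and main results}

A central issue in the linear quadratic (LQ) theory of partial differential equations with boundary inputs is whether the feedback gain is a bounded operator. For parabolic equations this is well understood, even when the functional contains a final cost $\|Gw(T)\|^2$ with no smoothing. Under a closability condition on $G$, which cannot be dropped \cite{Fl}, Lasiecka and Triggiani \cite{LT92}, \cite[Chapter~1]{LT} proved that the optimal pair is continuous for $t<T$ and that
\begin{equation}\label{e:classical}
\|B^*P(t)\|\le c\,(T-t)^{-\gamma}.
\end{equation}
Here $P$ is the Riccati operator and $\gamma<1$ measures the unboundedness of the control operator $B$. See \cite{AT} for nonautonomous equations and \cite{ABa} for uniqueness. Thus the singularity produced by the final cost stays at $t=T$.

The Riccati theory of equations with finite memory is more recent; see \cite{Pa,AB24}, and \cite{Ic} for earlier work on delayed inputs. Acquistapace and Bucci studied the equation
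\begin{equation}\label{e:system}
w'=Aw+Bu+\int_0^t k(t-\sigma)Bu(\sigma)\,d\sigma,\qquad 0<t\le T,
\end{equation}
first for bounded $B$ \cite{AB-bounded}, and then for an analytic semigroup and unbounded $B$ \cite{AB}. In \cite{AB} the kernel is square integrable, operator valued, and commutes with the semigroup. The main result \cite[Theorem~1.5]{AB} gives a continuous optimal pair, a feedback formula and a system of Riccati equations. The functional has no final cost.

One would expect that the two theories can be merged. We show that they cannot, in the generality of \cite{AB}. Consider a rod in which the input applied at one end reaches the other end with a distributed delay:
\begin{equation}\label{e:heat}
\begin{cases}
w_t=w_{xx} & \text{in }(0,T)\times(0,\pi),\\
w(t,0)=u(t),\quad w(t,\pi)=(\kappa*u)(t)=\int_0^t\kappa(t-\sigma)u(\sigma)\,d\sigma & \text{in }(0,T),\\
w(0,\cdot)=w_0 .
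\end{cases}
\end{equation}
This is \eqref{e:system} with $k=\kappa S$, where $S$ is the reflection $x\mapsto\pi-x$, so \cite{AB} applies for every $\kappa\in L^2(0,T)$. Now add the final energy $\|w(T)\|^2_{L^2(0,\pi)}$ to the cost and take $w_0=\sin x$. For generic $\kappa$ the optimal control is then \emph{nowhere bounded}, by which we mean essentially unbounded on every nonempty open subinterval of $(0,T)$. If the same memory acts at the controlled end instead, that is, $w(t,0)=u+\kappa*u$ and $w(t,\pi)=0$, the optimal control is continuous on $[0,T)$ for every $\kappa\in L^2(0,T)$.

The reason is as follows. Let $y$ be the final value of the adjoint state. Optimality forces the trace $B^*e^{A^*\tau}y$ to be square integrable near $\tau=0$, but it need not do so for $B^*e^{A^*\tau}S^*y$. Convolution with $\kappa$ then carries the latter singularity from the final time to earlier times.

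We use some classical devices: the bootstrap on the optimality system as in \cite{LT}, the fundamental identity of LQ theory (see e.g.\ \cite[Lemma~2.1]{ABa}), and condensation of singularities. The characterization of the harmless kernels rests on the tangential Nevanlinna--Pick theorem and on the Carleson measure criterion of Ho and Russell \cite{HR} and Weiss \cite{We}.

\subsection{Setup}

\begin{assumptions}\label{a:basic}
$\cH$ and $U$ are separable complex Hilbert spaces, and
\begin{itemize}
\item[A1.] $A$ generates an analytic $C_0$-semigroup $e^{At}$ on $\cH$;
\item[A2.] $B\in\cL(U,[\cD(A^*)]')$, and $\|e^{At}B\|_{\cL(U,\cH)}\le Mt^{-\gamma}$ on $(0,T]$ for some $\gamma\in(0,1)$;
\item[A3.] $k\in L^2(0,T;\cL(\cH))$, and the operators $k(\sigma)$ commute with the semigroup.
\end{itemize}
\end{assumptions}

\begin{remark}\label{r:gamma}
In \cite{AB} it is assumed that $(\lambda_0-A)^{-\gamma}B$ is bounded. This implies A2, and A2 implies it with any larger exponent. Hence the class of systems is the same. With A2, the Dirichlet problem has exactly $\gamma=3/4$.
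\end{remark}

At an initial time $s\in[0,T)$ the datum is $X_0=(w_0,\eta)\in Y_s:=\cH\times L^2(0,s;U)$, where $\eta$ is the past input. Set
\[
\lambda(t,p,s)=\int_s^t k(\sigma-p)e^{A(t-\sigma)}B\,d\sigma,\qquad
\mu(\tau)=\lambda(\tau,0,0),\qquad \Gamma(\tau)=e^{A\tau}B+\mu(\tau).
\]
The mild solution corresponding to $u\in L^2(s,T;U)$ is $w=f+(L_s+H_s)u$, where
\[
L_su(t)=\int_s^te^{A(t-q)}Bu(q)\,dq,\qquad H_su(t)=\int_s^t\mu(t-q)u(q)\,dq,
\]
and $f$ is the free evolution
\[
f(t)=e^{A(t-s)}w_0+\int_0^s\lambda(t,p,s)\eta(p)\,dp .
\]
We call a time $t$ \emph{regular} for $u$ if $\int_s^t(t-q)^{-\gamma}\|u(q)\|\,dq<\infty$. Almost every $t$ is regular. At a regular time the state is $X(t)=(w(t),\theta|_{(0,t)})\in Y_t$, where $\theta=\eta$ on $(0,s)$ and $\theta=u$ afterwards.

The functions $f$ and $H_su$ are continuous on $[s,T]$, but $L_su$ need not have a final value in $\cH$. Let $L_Tu=\int_0^Te^{A(T-t)}Bu(t)\,dt$, defined for those $u\in L^2(0,T;U)$ for which the integral, computed in $[\cD(A^*)]'$, lies in $\cH$. This operator is closed and densely defined. Writing
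\[
\phi_y(\tau)=B^*e^{A^*\tau}y,\qquad \tau>0,
\]
we have (see e.g.\ \cite[(1.8)]{ABa})
\[
\cW:=\cD(L_T^*)=\{y\in\cH:\ \phi_y\in L^2(0,T;U)\},\qquad L_T^*y=\phi_y(T-\cdot).
\]
We give $\cW$ the graph norm. The weights are subject to the condition of the memoryless theory:
\begin{itemize}
\item[A4.] $C,G\in\cL(\cH)$, and $GL_T$ is closable.
\end{itemize}
Let $\cU_s$ consist of the $u\in L^2(s,T;U)$ whose extension by zero lies in the domain of the closure $\overline{GL_T}$. For such $u$, the symbol $Gw(T)$ stands for $G[f(T)+H_su(T)]+\overline{GL_T}\,u$. The choice $G=I$ satisfies A4, and then $w(T)$ is the actual final state.

\begin{problem}\label{p:main}
Given $X_0\in Y_s$, minimize over $u\in\cU_s$ the functional
\[
J_s(u;X_0)=\int_s^T\big(\|Cw(t)\|^2+\|u(t)\|^2\big)\,dt+\|Gw(T)\|^2 .
\]
\end{problem}

The problem solved in \cite{AB} is the case $G=0$.

\subsection{Main results}
We write $(\hat u,\hat w)$ for the optimal pair, $V_s(X_0)$ for the optimal cost, and $y=G^*G\hat w(T)$. The role of $(T-t)^{-\gamma}$ in \eqref{e:classical} is taken by
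\[
m(t)=(T-t)^{-\gamma}+\int_0^T|T-t-\sigma|^{-\gamma}\|k(\sigma)\|\,d\sigma ,
\]
which is finite almost everywhere. When $m(s)<\infty$, we define the gain by
\begin{equation}\label{e:gain}
K(s)X_0=\int_s^T\Gamma(\sigma-s)^*C^*C\hat w(\sigma)\,d\sigma+\Gamma(T-s)^*y .
\end{equation}
For $G=0$ this is the feedback operator of \cite{AB}, by \cite[Lemma~3.7]{AB}. In the notation used there,
\[
K(s)X_0=[B^*P_0(s)+P_1(s,s)^*]w_0+\int_0^s[B^*P_1(s,p)+P_2(s,p,s)]\eta(p)\,dp .
\]

The first theorem describes what remains true in general.

\begin{theorem}[Synthesis at almost every time]\label{t:synthesis}
Assume A1--A4, and let $s\in[0,T)$ and $X_0\in Y_s$.
\begin{enumerate}
\item[\textbf{(a)}] Problem~\ref{p:main} has a unique solution, and $V_s$ is a bounded quadratic form. With $c$ independent of $s$, $t$ and $X_0$,
\[
\|K(t)\|_{\cL(Y_t,U)}\le c\,m(t),\qquad \|\hat u(t)\|\le c\,m(t)\|X_0\|\qquad\text{for a.e. }t .
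\]
\item[\textbf{(b)}] On $[s,T)$, the control $\hat u$ is continuous if $\gamma<1/2$, and belongs to $L^{2/(2\gamma-1)}_\loc$ if $\gamma>1/2$. The state $\hat w$ is continuous if $\gamma<3/4$, and belongs to $L^{2/(4\gamma-3)}_\loc$ if $\gamma>3/4$.
\item[\textbf{(c)}] The control $\hat u$ is the only $u\in L^2_\loc([s,T);U)$ such that $u(t)=-K(t)X(t)$ a.e. Moreover, for any $u\in L^2_\loc([s,T);U)$ and any regular $t<T$,
\begin{equation}\label{e:fundamental}
V_t(X(t))-V_s(X_0)+\int_s^t\big(\|Cw\|^2+\|u\|^2\big)\,dr=\int_s^t\|u(r)+K(r)X(r)\|^2\,dr .
\end{equation}
\end{enumerate}
\end{theorem}

Next we identify, among the kernels $\kappa(t)S$, those for which the classical picture persists.

\begin{theorem}[The criterion]\label{t:criterion}
Assume A1 and A2, and let $S\in\cL(\cH)$ commute with the semigroup. The following are equivalent.
\begin{enumerate}
\item[\textbf{(i)}] For every kernel $k=\kappa S$ with $\kappa\in L^2(0,T)$, and all $C,G$ satisfying A4, all optimal pairs are continuous on $[s,T)$ and $\|K(t)\|\le c\,(T-t)^{-\gamma}$ for a.e.\ $t$.
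\item[\textbf{(ii)}] $(\phi_{S^*y}(\cdot),v)_U\in L^2(0,T)$ for all $y\in\cW$ and $v\in U$.
\end{enumerate}
If $\cH$ has an orthonormal basis with $Ae_n=-\nu_ne_n$ and $\inf_n\nu_n>0$, they are also equivalent to:
\begin{enumerate}
\item[\textbf{(iii)}] For each $v\in U$ there is a bounded holomorphic function $\varphi\colon\{\Re z>0\}\to U$ such that
\[
\sup_{R>0}\ \frac1R\sum_{\nu_n\le R}\big|(v,B^*S^*e_n)_U-(\varphi(\nu_n),B^*e_n)_U\big|^2<\infty .
\]
\end{enumerate}
If \textup{(ii)} fails, there are $w_0\in\cH$ and a rank-one $G$, with $GL_T$ bounded, such that for $C=0$, $s=0$ and all $\kappa$ in a dense $G_\delta$ subset of $L^2(0,T)$ the optimal control is nowhere bounded.
\end{theorem}

Scalar kernels ($S=I$) always satisfy (ii). For a single input, (iii) says that $SB=\varphi(-A)B+B_0$, where $\varphi\in H^\infty$ of the right half-plane and $B_0$ is an admissible control operator.

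The energy of the final state behaves better than a general final cost, up to a precise threshold.

\begin{theorem}[The final energy]\label{t:energy}
Let $G=I$ and $C\in\cL(\cH)$.
\begin{enumerate}
\item[\textbf{(a)}] Assume A1--A3 with $\gamma<3/4$, and let $A=A^*\le-\nu I$ for some $\nu>0$. Then all optimal pairs are continuous on $[s,T)$.
\item[\textbf{(b)}] Consider \eqref{e:heat} in $\cH=L^2(0,\pi)$, for which $\gamma=3/4$, with $s=0$. For all $\kappa\in L^2(0,T)$ and $w_0\in\cH$, the function
\begin{equation}\label{e:echo}
t\longmapsto \hat u(t)+\frac{(\kappa*\hat u)(T)}{\sqrt\pi}\int_0^{T-t}\frac{\overline{\kappa(\sigma)}}{\sqrt{T-t-\sigma}}\,d\sigma
\end{equation}
is continuous on $[0,T)$. In particular $\hat u$ is continuous there if $\kappa\in L^r(0,T)$ with $r>2$. On the other hand, fix $w_0$ with $\partial_x(e^{AT}w_0)(0)\neq0$, for instance $w_0=\sin x$. Then $\hat u$ is nowhere bounded for all $\kappa$ in a dense $G_\delta$ subset of $L^2(0,T)$, real or complex.
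\end{enumerate}
\end{theorem}

A nowhere bounded optimal control cannot be produced by any feedback of $X(t)$ whose gain is bounded on some time interval; see Lemma~\ref{l:local}(ii).

Finally we turn to the exponents. For $1/2<\gamma<1$, let $U=\mathbb C$, let $(e_n)_{n\ge1}$ be an orthonormal basis of $\cH$, and set
\begin{equation}\label{e:model}
Ae_n=-n^2e_n,\qquad B^*e_n=\sqrt{2/\pi}\;n^{2\gamma-1/2},\qquad Se_n=(-1)^{n+1}e_n .
\end{equation}
This system satisfies A1 and A2 with exponent $\gamma$. For $\gamma=3/4$ and $k=\kappa S$ it is \eqref{e:heat}.

\begin{theorem}[Optimality of the exponents]\label{t:sharp}
There is a nonnegative $\kappa_*\in L^2(0,T)$ such that the following holds for \eqref{e:model} and every nonempty open interval $\cI\subset(0,T)$.
\begin{enumerate}
\item[\textbf{(a)}] Let $k=\kappa_*S$, $C=0$, $s=0$ and $w_0=e_1$. For a suitable rank-one $G$, independent of $\cI$ and with $GL_T$ bounded, $\hat u\notin L^q(\cI)$ for all $q>2/(2\gamma-1)$. If $\gamma>3/4$, then also $\hat w\notin L^q(\cI;\cH)$ for all $q>2/(4\gamma-3)$.
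\item[\textbf{(b)}] Let $k=\kappa_*I$, $C=I$, $G=0$ and $0\le p\le\inf\cI$. Then $B^*P_1(\cdot,p)\notin L^\infty(\cI)$ if $\gamma=3/4$. If $\gamma>3/4$, then $B^*P_1(\cdot,p)\notin L^q(\cI)$ for all $q>2/(4\gamma-3)$.
\end{enumerate}
\end{theorem}

Part (a) shows that the exponents in Theorem~\ref{t:synthesis}(b) are the best possible. Part (b) concerns the problem of \cite{AB} itself. Together with Remark~\ref{r:gamma}, it shows that the exponent $2/(4\gamma-3)$ of \cite[Proposition~3.10]{AB} cannot be increased for any $\gamma>3/4$.

\begin{remark}
For $u=0$, identity \eqref{e:fundamental} is the Riccati equation in integral form. We do not derive a differential system for $P_0,P_1,P_2$ when $G\ne0$, nor do we study its uniqueness. For general $G$ we also leave aside the continuity of $\hat u$ at $\gamma=1/2$ and of $\hat w$ at $\gamma=3/4$.
\end{remark}

\subsection{An outline of the paper}
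Section~\ref{s:prelim} derives the optimality condition and two regularity lemmas. Sections~\ref{s:synthesis}--\ref{s:sharp} prove the four theorems in order. The Appendix collects the tools from real and complex analysis.

\section{Preliminary regularity results}\label{s:prelim}

We assume A1--A4. Functions on $(s,T)$ are extended by zero, $\|\cdot\|_2$ is the $L^2$ norm in time, and continuity is understood after modification on a null set. For a vector valued function $z$ we denote by $\|z\|$ the function $t\mapsto\|z(t)\|$. We use the operator
\[
\cR z(t)=\int_0^T|t-\sigma|^{-\gamma}z(\sigma)\,d\sigma ,
\]
whose properties are listed in Lemma~\ref{l:riesz}. In this section the constants $c$ do not depend on $s$ or $X_0$.

By Young's inequality, $\|\mu\|\in L^2(0,T)$ and $m\in L^2_\loc([0,T))$. Since the convolution of two $L^2$ functions is continuous, $H_s$ and $H_s^*$ are bounded from $L^2$ into the continuous functions on $[s,T]$, uniformly in $s$. The history term of $f$ equals
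\[
\int_0^{t-s}\Big[\int_0^sk(t-\tau-p)e^{A\tau}B\eta(p)\,dp\Big]d\tau .
\]
The bracket is continuous in $t$ and bounded by $M\tau^{-\gamma}\|k\|_2\|\eta\|_2$. Hence $f$ is continuous and $\|f(t)\|\le c\|X_0\|$. These facts are also in \cite[Proposition~2.3]{AB}.

\begin{lemma}\label{l:opt}
There is a unique optimal control. It depends linearly on $X_0$, and $V:=V_s(X_0)\le c\|X_0\|^2$. It satisfies $\hat u=-g$ a.e.\ on $(s,T)$, where
\begin{equation}\label{e:opt}
g(t)=\int_t^T\Gamma(\sigma-t)^*C^*C\hat w(\sigma)\,d\sigma+\phi_y(T-t)+\varrho(t),\qquad \varrho(t):=\mu(T-t)^*y .
\end{equation}
Moreover $y\in\cW$, with $\|y\|\le cV^{1/2}$ and $\|y\|_{\cW}\le c\,(T-s)^{-\gamma}V^{1/2}$.
\end{lemma}

\begin{proof}
The form $\fa(u):=J_s(u;0)$ is the square of a Hilbert norm on $\cU_s$, equivalent to the graph norm of $\overline{GL_T}$. The functional $J_s(\cdot\,;X_0)$ is the sum of $\fa$ and a continuous affine term. This gives existence, uniqueness and linearity, while $V\le J_s(0;X_0)\le c\|X_0\|^2$.

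A control $d$ vanishing near $T$ belongs to $\cU_s$, and it steers the zero datum to $\int_s^T\Gamma(T-t)d(t)\,dt$. The vanishing of the first variation in all these directions is the equality $\hat u=-g$.

By the definition of the cost, $\|\hat u\|_2+\|C\hat w\|_2+\|y\|\le cV^{1/2}$. So $g$, and the first and third terms on the right of \eqref{e:opt}, have $L^2$ norm at most $cV^{1/2}$. Therefore $\|\phi_y\|_{L^2(0,T-s)}\le cV^{1/2}$. On $(T-s,T)$ we use $\|\phi_y\|\le M(T-s)^{-\gamma}\|y\|$.
\end{proof}

\begin{lemma}\label{l:pointwise}
Let $m_0$ be a fixed positive multiple of one of the functions $1$, $(T-\cdot)^{-\gamma}$, $m$. Suppose that $\|\Gamma(T-t)^*y\|\le m_0(t)V^{1/2}$ at every $t\in[s,T)$ with $m(t)<\infty$. Then, at every such $t$, the integral in \eqref{e:opt} converges absolutely and
\[
\|g(t)\|\le c\,\big(m_0(t)V^{1/2}+\cR\|f\|(t)\big).
\]
The hypothesis always holds with $m_0$ a multiple of $m$.
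\end{lemma}

\begin{proof}
Put $h=m_0V^{1/2}+\cR\|f\|$. Then $V^{1/2}\le ch$, and $\cR h\le ch$ everywhere by Lemma~\ref{l:riesz}(i). We have $\|\hat w\|\le\|f\|+M\cR\|\hat u\|+cV^{1/2}$ a.e. Estimating under the integral in \eqref{e:opt} gives
\begin{equation}\label{e:g-bound}
\|g(t)\|\le c\,\cR\|\hat w\|(t)+cV^{1/2}+m_0(t)V^{1/2}\le ch(t)+c\,\cR\|\hat u\|(t).
\end{equation}
Since $\hat u=-g$ a.e., it follows that $\cR^j\|\hat u\|\le c_jh+c\,\cR^{j+1}\|\hat u\|$ everywhere, for each $j\ge1$. For large $j$, Lemma~\ref{l:riesz}(ii) gives $\cR^{j}\|\hat u\|\le c\|\hat u\|_2\le ch$. Thus $\cR\|\hat u\|\le ch$, which we insert in \eqref{e:g-bound}. The last assertion follows from $\|\Gamma(T-t)\|\le Mm(t)$.
\end{proof}

The next lemma reduces the question of continuity to the term $\varrho$.

\begin{lemma}\label{l:local}
\textup{(i)} If $\varrho\in L^q_\loc([s,T);U)$ for some $q>1/(1-\gamma)$, then $\hat w$ and $\hat u+\varrho$ are continuous on $[s,T)$.

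\textup{(ii)} Suppose that $\|\hat u(t)\|\le c_1\|\hat X(t)\|_{Y_t}$ a.e.\ on an open interval $\cI$, where $\hat X$ is the optimal state. Then $\hat u\in L^\infty_\loc(\cI;U)$.
\end{lemma}

\begin{proof}
\textbf{(i)} By \eqref{e:opt},
\[
\hat u+\varrho=-L_s^*C^*CL_s\hat u-\big[\phi_y(T-\cdot)+H_s^*C^*C\hat w+L_s^*C^*C(f+H_s\hat u)\big],
\]
and the bracket is continuous on $[s,T)$. Starting from $\hat u\in L^2$, finitely many applications of Lemma~\ref{l:riesz}(iii) give $\hat u\in L^q_\loc$. By the same lemma $L_s\hat u$ and $L_s^*C^*CL_s\hat u$ are then continuous on $[s,T)$.

\textbf{(ii)} On $\cI$ we have $\|\hat u\|\le c_2(1+\cR\|\hat u\|)$ for some constant $c_2$. Apply Lemma~\ref{l:riesz}(iii) finitely many times.
\end{proof}

\section{The feedback formula. Proof of Theorem~\ref{t:synthesis}}\label{s:synthesis}

\subsection{Statements (a) and (b)}
Since $K(s)X_0=g(s)$ and $\cR\|f\|\le c\|X_0\|\le c\,m\|X_0\|$, statement (a) follows from Lemmas~\ref{l:opt} and \ref{l:pointwise}.

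If $\gamma<1/2$, then $\varrho(T-\cdot)$ is a convolution of two $L^2$ functions. Hence $\varrho$ is continuous, and Lemma~\ref{l:local}(i) applies. If $\gamma>1/2$, Lemma~\ref{l:riesz}(ii) shows that $m$, and with it $\hat u$ and $\varrho$, belongs to $L^{2/(2\gamma-1)}_\loc([s,T))$.

For $1/2<\gamma<3/4$ this exponent exceeds $1/(1-\gamma)$, so $\hat w$ is continuous by Lemma~\ref{l:local}(i). The case $\gamma=1/2$ is included, because $\gamma$ may be increased in A2. For $\gamma>3/4$, apply Lemma~\ref{l:riesz}(ii) to $\|\hat u\|1_{(s,T')}$, for each $T'<T$. This proves (b).

\subsection{Statement (c)}
Although $K$ may be nowhere bounded, its effect on short intervals is small. Let $X^d$ be the state generated by a control $d$ from the zero datum.

\begin{lemma}\label{l:short}
Fix $T'<T$. There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, with the following property. If $d\in L^2$ is supported in $[a,b]\subset[0,T']$ and $b-a\le\delta$, then $\fa(d)\le(1+\omega(\delta))\|d\|_2^2$, and $\|K(t)X^d(t)\|$ has an a.e.\ majorant on $(a,b)$ of $L^2(a,b)$ norm at most $\omega(\delta)\|d\|_2$.
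\end{lemma}

\begin{proof}
The trajectory is $w^d=\Gamma*d$, and $\|\Gamma\|\in L^r(0,T)$ for some $r\in(1,2)$. The inequalities of Young and H\"older give
\[
\|w^d\|_2\le c\,\delta^{1-1/r}\|d\|_2,\qquad \|w^d(T)\|\le M\|m\|_{L^2(a,b)}\|d\|_2 .
\]
Since $m\in L^2(0,T')$, the first assertion follows.

Let $t\in(a,b)$ be regular, with $m(t)<\infty$. The free evolution of $X^d(t)$ is $\Gamma*(d1_{(a,t)})$ on $(t,T)$. Its norm is at most $M\cR\|d\|+c\|d\|_2$ pointwise. The two bounds above, applied to $d1_{(a,t)}$, give $V_t(X^d(t))\le c\|d\|_2^2$. Lemma~\ref{l:pointwise}, with initial time $t$, yields
\[
\|K(t)X^d(t)\|\le c\,m(t)\|d\|_2+c\,\cR\|d\|(t).
\]
The $L^2(a,b)$ norm of the right side is at most $c\,(\|m\|_{L^2(a,b)}+\delta^{1-\gamma})\|d\|_2$.
\end{proof}

\textbf{1.} At a time $t$ which is regular for $u$, the semigroup property and A3 give
\[
J_s(u;X_0)=\int_s^t\big(\|Cw\|^2+\|u\|^2\big)\,dr+J_t(u|_{(t,T)};X(t)).
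\]
So, if $t$ is regular for $\hat u$, the restriction of $\hat u$ to $(t,T)$ is optimal for $\hat X(t)$, with the same trajectory and the same $y$. Comparing \eqref{e:gain} with \eqref{e:opt}, we get $\hat u(t)=-K(t)\hat X(t)$ a.e.

The difference $d$ of two solutions of this equation satisfies $d=-KX^d$. Fix $T'<T$ and $\delta$ with $\omega(\delta)<1$. If $d$ vanishes before $a$, Lemma~\ref{l:short} shows that it vanishes before $\min(a+\delta,T')$. Hence $d=0$.

\textbf{2.} We prove \eqref{e:fundamental}. For regular $r\in[s,t]$, let $u^r$ equal $u$ on $(s,r)$ and the optimal control for $X(r)$ afterwards. Put $\Psi(r)=J_s(u^r;X_0)$. The left side of \eqref{e:fundamental} is $\Psi(t)-\Psi(s)$.

Choose a partition $(t_i)$ of $[s,t]$ by regular times, with mesh at most $\delta$. Let $D_i=u^{t_{i+1}}-u^{t_i}$ and $d_i=D_i1_{(t_i,t_{i+1})}$. The functional $J_s$ is stationary at $u^r$ for variations in $\cU_s$ supported in $[r,T]$. Therefore $\Psi(t_{i+1})-\Psi(t_i)=\fa(D_i)$. For the same reason $D_i$ is $\fa$-orthogonal to $D_i-d_i$, so $\fa(D_i)\le\fa(d_i)$. With $d=\sum_id_i$, Lemma~\ref{l:short} gives
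\[
\|d\|_2^2\le\Psi(t)-\Psi(s)\le(1+\omega(\delta))\|d\|_2^2 .
\]
By Step~1 applied to $u^{t_i}$, we have $u+KX=d_i+KX^{d_i}$ a.e.\ on $(t_i,t_{i+1})$. So $\|u+KX-d\|$ has a majorant of $L^2(s,t)$ norm at most $\omega(\delta)(\Psi(t)-\Psi(s))^{1/2}$. Letting $\delta\to0$ shows that $u+KX$ is measurable and that \eqref{e:fundamental} holds. \qed

\section{Kernels that tolerate every final cost. Proof of Theorem~\ref{t:criterion}}\label{s:criterion}

For $k=\kappa S$ and any $y\in\cH$ we have
\begin{equation}\label{e:mu-conv}
\mu(\tau)^*y=(\bar\kappa*\phi_{S^*y})(\tau).
\end{equation}

\subsection{Sufficiency of (ii)}
By the closed graph theorem, the map $(y,v)\mapsto(\phi_{S^*y},v)_U$ from $\cW\times U$ to $L^2(0,T)$ is separately continuous. By uniform boundedness it is bounded. Then \eqref{e:mu-conv} and the Cauchy--Schwarz inequality give
\begin{equation}\label{e:mu-bound}
\|\mu(\tau)^*y\|\le c\,\|\kappa\|_2\|y\|_{\cW},\qquad y\in\cW,
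\end{equation}
whenever $m(T-\tau)<\infty$. The function \eqref{e:mu-conv} is continuous when $\kappa$ is, because $\phi_{S^*y}\in L^1$. By \eqref{e:mu-bound} and density, it is continuous for every $\kappa\in L^2$ and $y\in\cW$.

By Lemma~\ref{l:opt} this applies to $y=G^*G\hat w(T)$. So $\varrho$ is continuous, and Lemma~\ref{l:local}(i) gives the continuity of the optimal pair. Lemma~\ref{l:opt} and \eqref{e:mu-bound} also give $\|\Gamma(T-t)^*y\|\le c\,(T-t)^{-\gamma}V^{1/2}$ for $t\ge s$ with $m(t)<\infty$. The bound on $K$ now follows from Lemma~\ref{l:pointwise}. Thus (ii) implies (i).

\subsection{Necessity of (ii)}
Let $y\in\cW$ be a unit vector, and take $G=(\cdot,y)y$, $C=0$, $s=0$. Then $GL_T$ is bounded, and
\[
J_0(u;w_0)=\|u\|_2^2+\big|(e^{AT}w_0,y)+(u,\Gamma(T-\cdot)^*y)_{L^2}\big|^2 .
\]
Its minimizer is
\begin{equation}\label{e:rank-one}
\hat u(t)=-\zeta\,\big[\phi_y+\bar\kappa*\phi_{S^*y}\big](T-t),\qquad \zeta=\frac{(e^{AT}w_0,y)}{1+\|\Gamma^*y\|_2^2}.
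\end{equation}
Analytic semigroups are injective, so $w_0=e^{A^*T}y$ gives $\zeta\ne0$ for every $\kappa$. If (ii) fails, choose $y$ and $v$ with $(\phi_{S^*y},v)_U\notin L^2(0,T)$. Since $\phi_y$ is continuous on $(0,T]$, Lemma~\ref{l:baire} shows that $(\hat u,v)_U$ is nowhere bounded for a dense $G_\delta$ set of $\kappa$. This proves the last assertion of the theorem, and hence that (i) implies (ii).

\subsection{Equivalence of (ii) and (iii)}
Fix $v\in U$ and put $b_n=B^*e_n$, $c_n=(v,B^*S^*e_n)_U$. The condition in (ii), for this $v$, holds if and only if there is $N$ such that
\begin{equation}\label{e:domination}
\int_0^\infty|(\phi_{S^*y},v)_U|^2\,d\tau\le N^2\Big(\int_0^\infty\|\phi_y\|^2\,d\tau+\|y\|^2\Big)
\end{equation}
for all finite sums $y=\sum\xi_ne_n$. Indeed, necessity follows from the closed graph theorem and the exponential decay of the semigroup. Conversely, \eqref{e:domination} extends by continuity to $e^{A\varepsilon}y$ for any $y\in\cH$ and $\varepsilon>0$. For $y\in\cW$ we then let $\varepsilon\to0$.

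The term $\|y\|^2$ can be viewed as the energy of a second output. Set $a_n=(b_n,\sqrt{2\nu_n}\,e_n)\in U\oplus\cH$. Then \eqref{e:domination} reads
\[
\Big\|\sum\xi_n\bar c_ne^{-\nu_n\tau}\Big\|_{L^2(0,\infty)}\le N\Big\|\sum\xi_na_ne^{-\nu_n\tau}\Big\|_{L^2(0,\infty;U\oplus\cH)} .
\]
By Proposition~\ref{p:pick}, this holds for some $N$ if and only if there are bounded holomorphic functions $\varphi$ and $\psi$ on the half-plane, with values in $U$ and $\cH$, such that
\[
c_n-(\varphi(\nu_n),b_n)_U=\sqrt{2\nu_n}\,(\psi(\nu_n),e_n)\qquad\text{for all }n.
\]
Apply Proposition~\ref{p:pick} again, now with the vectors $\sqrt{2\nu_n}\,e_n$. It shows that a sequence $(r_n)$ has the form on the right if and only if $\|\sum\xi_n\bar r_ne^{-\nu_n\tau}\|_{L^2(0,\infty)}\le c\|\xi\|_{\ell^2}$. By Proposition~\ref{p:carleson} this means $\sup_RR^{-1}\sum_{\nu_n\le R}|r_n|^2<\infty$. With $r_n=c_n-(\varphi(\nu_n),b_n)_U$, this is (iii). \qed

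\begin{remark}
For the heat equation \eqref{e:heat} and a general multiplier $Se_n=s_ne_n$, condition (iii) becomes
\[
\sum_{n\le N}n^2|s_n-\varphi(n^2)|^2=O(N^2).
\]
Cauchy's estimate gives $\varphi((n+1)^2)-\varphi(n^2)=O(1/n)$. So for the reflection, where $s_n=(-1)^{n+1}$, the sum grows like $N^3$ for every bounded holomorphic $\varphi$.
\end{remark}

\section{The final energy. Proof of Theorem~\ref{t:energy}}\label{s:energy}

From now on constants may depend on the initial datum. We first show that penalizing the whole final state makes it smoother.

\begin{lemma}\label{l:final}
Assume A1--A3 with $\gamma>1/2$, and let $A=A^*\le-\nu I<0$ and $G=I$. Then for every $\vartheta\in(0,1-\gamma)$ we have $y=\hat w(T)\in\cD((-A)^\vartheta)$, and the extension of $\hat u$ by zero belongs to $H^\vartheta(\mathbb R;U)$.
\end{lemma}

\begin{proof}
Let $\ell=T-s$ and fix $\beta\in(0,1-\gamma)$, so that $\beta<1/2$. On $\mathbb R$ define
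\[
v=\hat u(T-\cdot)1_{(0,\ell)},\qquad \phi=\phi_y1_{(0,\infty)},\qquad b=v+\phi .
\]
By Lemma~\ref{l:opt} and exponential decay, $\phi\in L^2(\mathbb R;U)$.

\textbf{1.} We claim that $b\in H^\beta(\mathbb R;U)$. Put $E(\tau)=B^*e^{A\tau}1_{(0,\infty)}(\tau)$ and $z=C^*C\hat w(T-\cdot)$. By \eqref{e:opt}, on $(0,\ell)$ we have
\[
b=-E*F,\qquad F=\big(z+k^**z+k^*y\big)1_{(0,\ell)}\in L^2(\mathbb R;\cH).
\]
The kernel $E$ is integrable, with $\|E(\tau)\|\le c\tau^{-\gamma}$ and $\|E'(\tau)\|\le c\tau^{-1-\gamma}$ for $\tau>0$. Hence $\int_{\mathbb R}\|E(\tau+h)-E(\tau)\|\,d\tau\le c|h|^{1-\gamma}$, and so $E*F\in H^\beta(\mathbb R;U)$. On $(\ell,\infty)$ we have $b=\phi_y\in H^1(\ell,\infty;U)$. The claim follows, since characteristic functions of intervals are multipliers of $H^\beta(\mathbb R;U)$ for $\beta<1/2$.

\textbf{2.} Write $y=L_T\hat u+y_1$, where
\[
y_1=e^{A\ell}w_0+\int_s^T\!\!\int_0^\sigma k(\sigma-p)e^{A(T-\sigma)}B\theta(p)\,dp\,d\sigma .
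\]
By A3 and the bound $\|(-A)^\beta e^{A\tau}B\|\le c\tau^{-\gamma-\beta}$, we have $y_1\in\cD((-A)^\beta)$.

For $0<h\le1$ let $Q_h=I-e^{Ah}\ge0$ and $\phi^h=\phi(\cdot+h)$. Then $Q_hy\in\cW$ and $\phi_{Q_hy}=\phi-\phi^h$ on $(0,\infty)$. Therefore
\[
(y-y_1,Q_hy)=(L_T\hat u,Q_hy)=(b-\phi,\phi-\phi^h)_{L^2(\mathbb R)} .
\]
Take real parts, and use
\[
2\Re(\phi,\phi-\phi^h)_{L^2(\mathbb R)}=\|\phi-\phi^h\|_2^2,\qquad 2\Re(y_1,Q_hy)\le(Q_hy_1,y_1)+(Q_hy,y).
\]
This gives
\begin{equation}\label{e:key}
(Q_hy,y)+\|\phi-\phi^h\|_2^2\le(Q_hy_1,y_1)+2\big|(b,\phi-\phi^h)_{L^2(\mathbb R)}\big| .
\end{equation}

\textbf{3.} Suppose that $\phi\in H^\vartheta(\mathbb R;U)$ with $0\le\vartheta<\beta$, as is true for $\vartheta=0$. The first term on the right of \eqref{e:key} is $O(h^{2\beta})$. The second is $O(h^{\beta+\vartheta})$, by Plancherel's theorem and $|1-e^{ih\xi}|\le2|h\xi|^{\beta+\vartheta}$. Integrate \eqref{e:key} against $h^{-1-2\vartheta'}dh$ on $(0,1)$, where $0<\vartheta'<(\beta+\vartheta)/2$. The spectral theorem and Plancherel's theorem give $y\in\cD((-A)^{\vartheta'})$ and $\phi\in H^{\vartheta'}(\mathbb R;U)$. By iteration this holds for all $\vartheta'<\beta$. Since $v=b-\phi$ and $\beta<1-\gamma$ was arbitrary, the lemma follows.
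\end{proof}

\subsection{Statement (a)}
We may assume $1/2<\gamma<3/4$. Choose $\vartheta$ with $\gamma-1/2<\vartheta<1-\gamma$. The integral formula for negative powers gives
\[
\|B^*e^{A\tau}(-A)^{-\vartheta}\|\le c\int_0^\infty r^{\vartheta-1}(\tau+r)^{-\gamma}\,dr\le c\,\tau^{\vartheta-\gamma},
\]
which is square integrable on $(0,T)$. By Lemma~\ref{l:final} and A3,
\[
\mu(\tau)^*y=\int_0^\tau\big[B^*e^{A(\tau-\sigma)}(-A)^{-\vartheta}\big]\,k(\sigma)^*(-A)^\vartheta y\,d\sigma .
\]
This is a convolution of two $L^2$ functions. So $\varrho$ is continuous, and Lemma~\ref{l:local}(i) applies.

\subsection{Statement (b)}
\textbf{1.} Here $e_n=\sqrt{2/\pi}\,\sin nx$ and $B^*\psi=\psi'(0)$. Testing \eqref{e:heat} with $e_n$ gives \eqref{e:system} with $k=\kappa S$ and the operators \eqref{e:model} for $\gamma=3/4$. Differentiating Jacobi's identity $\sum_{n\in\mathbb Z}e^{-n^2t}=\sqrt{\pi/t}\,\sum_{n\in\mathbb Z}e^{-\pi^2n^2/t}$, we find that on bounded subsets of $(0,\infty)$
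\begin{align*}
\Theta(t)&:=B^*e^{At}B=\frac2\pi\sum_{n\ge1}n^2e^{-n^2t}=\frac{t^{-3/2}}{2\sqrt\pi}+O(1),\\
\Theta_-(t)&:=B^*Se^{At}B=\Theta(t)-8\,\Theta(4t)=O(1).
\end{align*}
Since $\|e^{At}B\|^2=\Theta(2t)$, A2 holds with $\gamma=3/4$.

Let $a=\kappa*\hat u$. Lemma~\ref{l:final} with $\vartheta=1/8$ and the Cauchy--Schwarz inequality give $|a(T-r)-a(T)|\le cr^{1/8}$. From $y=e^{AT}w_0+L_T\hat u+SL_Ta$ and $S=S^*=S^{-1}$ we obtain
\[
\phi_{Sy}(\tau)=B^*e^{A(T+\tau)}Sw_0+\int_0^T\Theta_-(\tau+r)\hat u(T-r)\,dr+\int_0^T\Theta(\tau+r)a(T-r)\,dr .
\]
The first two terms are bounded on $(0,T]$. In the third we write $a(T-r)=a(T)+O(r^{1/8})$, which gives
\[
\phi_{Sy}(\tau)=\frac{a(T)}{\sqrt{\pi\tau}}+O(\tau^{-3/8}).
\]
The remainder is in $L^2(0,T)$. By \eqref{e:mu-conv}, $\varrho$ therefore differs from the second term of \eqref{e:echo} by a continuous function. In particular $\varrho\in L^q$ for all $q<\infty$, and Lemma~\ref{l:local}(i) proves that \eqref{e:echo} is continuous. If $\kappa\in L^r$ with $r>2$, the integral in \eqref{e:echo} is itself continuous, because $\tau^{-1/2}$ lies in the dual space.

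\textbf{2.} Fix $w_0$ with $B^*e^{AT}w_0\neq0$. Write $\hat u_\kappa$ for the optimal control, and $\alpha(\kappa)=(\kappa*\hat u_\kappa)(T)$. We show that $\alpha\ne0$ on an open dense set.

The Hilbert space $\cU_0=\cD(L_T)$ does not depend on $\kappa$. The quadratic and linear parts of the cost are continuous polynomials in $\kappa$ over the reals, with values in the bounded forms on $\cU_0$. The quadratic part is coercive for each $\kappa$. Hence $\kappa\mapsto\hat u_\kappa$ is real analytic on $L^2(0,T)$, and so is $\alpha$. The differential of $\alpha$ at $0$ is $\kappa\mapsto(\kappa*\hat u_0)(T)$.

Moreover $\hat u_0\ne0$. Otherwise \eqref{e:opt} would give
\[
\int_t^TB^*e^{A(\sigma-t)}C^*Ce^{A\sigma}w_0\,d\sigma+B^*e^{A(2T-t)}w_0=0,
\]
and letting $t\to T$ would give $B^*e^{AT}w_0=0$. So $\alpha$ is not identically zero, even on real kernels. By analyticity its zero set is closed and has empty interior.

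By Lemma~\ref{l:baire} with $z(\tau)=\tau^{-1/2}$, the integral in \eqref{e:echo} is nowhere bounded for $\kappa$ in a dense $G_\delta$ set. On the intersection of this set with $\{\alpha\ne0\}$, the control $\hat u_\kappa$ is nowhere bounded. \qed

\section{Optimality of the exponents. Proof of Theorem~\ref{t:sharp}}\label{s:sharp}

For the system \eqref{e:model}, comparison with an integral shows that
\begin{equation}\label{e:theta}
\Theta(t):=B^*e^{At}B=\frac2\pi\sum_{n\ge1}n^{4\gamma-1}e^{-n^2t}\asymp t^{-2\gamma},\qquad 0<t\le2T .
\end{equation}
In particular A2 holds. Let $(r_j)_{j\ge1}$ be dense in $(0,T)$, and define
\[
\kappa_*(\sigma)=\sum_{j\ge1}2^{-j}\kappa_0(|\sigma-r_j|),\qquad \kappa_0(r)=\frac{r^{-1/2}}{\log(eT/r)} .
\]
Since $\kappa_0\in L^2(0,T)$, also $\kappa_*\in L^2(0,T)$. Below, $\varepsilon>0$ is arbitrarily small, and the positive constants may depend on $j$ and $\varepsilon$.

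\subsection{Statement (a)}
Let $y$ be the unit vector obtained by normalizing
\[
\sum_{n\ge1}\frac{(-1)^{n+1}}{\sqrt n\,\log(n+1)}\,e_n .
\]
With $x_n=n^{2\gamma-1}e^{-n^2\tau}$ we have, for a constant $c_0>0$,
\[
\phi_y(\tau)=c_0\sum_{n\ge1}\frac{(-1)^{n+1}x_n}{\log(n+1)},\qquad \phi_{Sy}(\tau)=c_0\sum_{n\ge1}\frac{x_n}{\log(n+1)}\ge c\,\tau^{\varepsilon-\gamma}.
\]
The sequence $(x_n)$ is unimodal, with maximum $O(\tau^{1/2-\gamma})$, and $1/\log(n+1)$ is monotone. So their product has total variation $O(\tau^{1/2-\gamma})$, and summation by parts gives $\phi_y(\tau)=O(\tau^{1/2-\gamma})$. As $\gamma<1$, we have $y\in\cW$.

Take $G=(\cdot,y)y$. Formula \eqref{e:rank-one} applies, with $\zeta\ne0$. The function $h=\kappa_**\phi_{Sy}$ is nonnegative, and for small $\delta>0$
\begin{equation}\label{e:h-lower}
h(r_j+\delta)\ge c\int_0^\delta r^{\varepsilon-1/2}(\delta-r)^{\varepsilon-\gamma}\,dr\ge c\,\delta^{1/2-\gamma+2\varepsilon}.
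\end{equation}
Choose $j$ with $T-r_j\in\cI$. Since $\hat u+\zeta h(T-\cdot)$ is continuous on $[0,T)$, \eqref{e:h-lower} shows that $\hat u\notin L^q(\cI)$ whenever $q(\gamma-1/2)>1$.

Next, $\hat w+\zeta z$ is continuous on $[0,T)$, where $z=L_0[h(T-\cdot)]$. For a.e.\ $t$,
\[
\|z(t)\|^2=\int_0^t\!\!\int_0^t\Theta(2t-\sigma-\sigma')\,h(T-\sigma)\,h(T-\sigma')\,d\sigma\,d\sigma' .
\]
The integrand is nonnegative. Put $t=T-r_j-\delta$ and keep only $\sigma,\sigma'\in(t-\delta,t)$. By \eqref{e:theta} and \eqref{e:h-lower}, $\|z(t)\|\ge c\,\delta^{3/2-2\gamma+2\varepsilon}$. Thus $\hat w\notin L^q(\cI;\cH)$ whenever $q(2\gamma-3/2)>1$.

\subsection{Statement (b)}
We recall the definition of the memory gain from \cite[(3.5), (3.7), (3.15)]{AB}. Let $f=\lambda(\cdot,p,t)$, and let $\psi\in L^2(t,T)$ minimize $\|\psi\|_2^2+\|Z\|_2^2$, where $Z=f+(L_t+H_t)\psi$. Equivalently, $\psi=-(L_t^*+H_t^*)Z$. Then
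\begin{equation}\label{e:BP1}
B^*P_1(t,p)=\int_t^TB^*e^{A(\sigma-t)}Z(\sigma)\,d\sigma\qquad\text{for a.e. }t\in(p,T).
\end{equation}

Put $\chi=\cR[\kappa_*(\cdot-p)1_{(p,T)}]$. Then $\|f\|\le M\chi$, so $\|\psi\|_2+\|Z\|_2\le c$ uniformly in $t$. The proof of Lemma~\ref{l:pointwise}, with $y=0$ and $m_0=1$, applies to the pair $(\psi,Z)$ and gives $|\psi|\le c\,(1+\cR\chi)$ a.e. Hence $\|Z-f\|\le c\,(1+\cR^2\chi)$, and the contribution of $Z-f$ to \eqref{e:BP1} is at most $c\,(1+\cR^3\chi(t))$ in modulus. By Lemma~\ref{l:riesz}(ii), this function is bounded if $\gamma=3/4$. If $\gamma>3/4$, it lies in $L^{q_0}$ for some $q_0>2/(4\gamma-3)$.

By \eqref{e:theta}, the contribution of $f$ is
\[
\int_t^T\kappa_*(r-p)\int_r^T\Theta(2\sigma-t-r)\,d\sigma\,dr\ \ge\ c\int_t^{(t+T)/2}(r-t)^{1-2\gamma}\kappa_*(r-p)\,dr .
\]
Choose $j$ with $p+r_j\in\cI$, and a small $\delta_0>0$. For $t=p+r_j-\delta$ with $0<\delta<\delta_0/2$, the right side is at least
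\[
c\int_\delta^{\delta_0}\frac{r^{1/2-2\gamma}}{\log(eT/r)}\,dr .
\]
If $\gamma=3/4$, this tends to infinity as $\delta\to0$. If $\gamma>3/4$, it is at least $c\,\delta^{3/2-2\gamma+\varepsilon}$. In that case $B^*P_1(\cdot,p)\notin L^q(\cI)$ for $2/(4\gamma-3)<q\le q_0$, and hence for all larger $q$. \qed

\appendix

\section{Some auxiliary results}

\begin{lemma}\label{l:riesz}
\textup{(i)} Everywhere on $[0,T]$ we have $\cR^2z\le c\,\cR z$ for $z\ge0$, and $\cR m_0\le c\,m_0$ for each of the functions $m_0=1$, $(T-\cdot)^{-\gamma}$, $m$.

\textup{(ii)} The operator $\cR\colon L^p(0,T)\to L^q(0,T)$, $1\le p,q\le\infty$, is bounded if $1/p-1/q<1-\gamma$. It is also bounded if $1/p-1/q=1-\gamma$ and $1<p<q<\infty$.

\textup{(iii)} Let $\cI$ be a relatively open subinterval of $[s,T)$, and let $z\in L^2(s,T)\cap L^p_\loc(\cI)$ take values in $U$ or in $\cH$. Then $\cR\|z\|$, and hence $L_sz$ or $L_s^*z$, belongs to $L^2(s,T)\cap L^q_\loc(\cI)$ if $1/p-1/q<1-\gamma$. If $p>1/(1-\gamma)$, then $L_sz$ or $L_s^*z$ is continuous on $\cI$.
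\end{lemma}

\begin{proof}
\textbf{(i)} One of $|t-\sigma|$ and $|\sigma-a|$ is at least $|t-a|/2$. Hence $\cR(|\cdot-a|^{-\gamma})\le c\,|\cdot-a|^{-\gamma}$, uniformly in $a\in[0,T]$. Integrate this in $a$ against a positive measure. The case $m_0=1$ is immediate.

\textbf{(ii)} These are Young's inequality and the Hardy--Littlewood theorem \cite[Theorem~383]{HLP}.

\textbf{(iii)} Given a point of $\cI$, split $z$ into a function in $L^p(s,T)$ and a function vanishing near that point. The latter contributes a function which is continuous near the point, since the kernels are continuous off the diagonal. To the former apply (ii). If $p>1/(1-\gamma)$, the kernels lie in the dual space of $L^p$, so the convolutions are continuous.
\end{proof}

\begin{lemma}\label{l:baire}
Let $z\in L^1(0,T)\setminus L^2(0,T)$ be continuous on $(0,T]$. Then the set of $\kappa$ for which $\bar\kappa*z$ is nowhere bounded is a dense $G_\delta$ subset of $L^2(0,T)$, real or complex.
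\end{lemma}

\begin{proof}
For $N\in\mathbb N$ and an open interval $\cI\subset(0,T)$ with rational endpoints, consider the set of $\kappa$ with $|\bar\kappa*z|\le N$ a.e.\ on $\cI$. It is closed, convex and symmetric. If it had an interior point, we would have $\|\bar\kappa*z\|_{L^\infty(\cI)}\le c\|\kappa\|_2$ for all $\kappa$. For continuous $\kappa$ the convolution is continuous. So at a fixed $\tau\in\cI$ we would get $|\int_0^\tau\overline{\kappa(\sigma)}z(\tau-\sigma)\,d\sigma|\le c\|\kappa\|_2$ for all continuous $\kappa$. This implies $z\in L^2(0,\tau)$, a contradiction. Baire's theorem concludes the proof.
\end{proof}

The next result is the tangential Nevanlinna--Pick theorem for the half-plane; see \cite[Chapter~2]{RR} or \cite{FF}. Positivity of the Pick matrix is written by means of the identity $\int_0^\infty e^{-(\nu_n+\nu_l)\tau}d\tau=(\nu_n+\nu_l)^{-1}$.

\begin{proposition}\label{p:pick}
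Let $\cE$ be a separable Hilbert space, $a_n\in\cE$, $c_n\in\mathbb C$, and let $\nu_n>0$, not necessarily distinct. There is a holomorphic $\Phi\colon\{\Re z>0\}\to\cE$ with $\sup\|\Phi\|\le N$ and $(\Phi(\nu_n),a_n)_{\cE}=c_n$ for all $n$ if and only if
\[
\Big\|\sum\xi_n\bar c_ne^{-\nu_n\tau}\Big\|_{L^2(0,\infty)}\le N\Big\|\sum\xi_na_ne^{-\nu_n\tau}\Big\|_{L^2(0,\infty;\cE)}
\]
for all finitely supported sequences $(\xi_n)$.
\end{proposition}

The last one is the Carleson measure criterion for admissibility \cite{HR,We}, in the case of real eigenvalues.

\begin{proposition}\label{p:carleson}
Let $\nu_n>0$ and $r_n\in\mathbb C$. An estimate $\|\sum\xi_nr_ne^{-\nu_n\tau}\|_{L^2(0,\infty)}\le c\|\xi\|_{\ell^2}$ holds for all finitely supported $(\xi_n)$ if and only if $\sup_{R>0}R^{-1}\sum_{\nu_n\le R}|r_n|^2<\infty$.
\end{proposition}

\end{document}
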